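# Exact and approximate equivalence of two variational models for removing multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steidl and Teuber, following Grasmair, proved that the Shi–Osher model and the I-divergence model with total variation regularization restore the same image in the continuous setting. This identity fails for the isotropic forward difference discretization. In this paper, we determine the order of the defect. For positive data on an $N\times N$ grid with $\log(f_{\max}/f_{\min})\le\delta\le1$ and regularization parameter $\lambda$ in pixel units, the root mean square distance between the logarithms of the two restored images is at most $C\min\{\delta\lambda,\delta^{7/3}\lambda^{-1/3}\}$ with an absolute constant $C$. The worst case over all grid sizes and data has exactly this order. For independent Gamma noise on images of fixed dynamic range, we obtain the bound $O((\log N)^4\lambda^{-1/3})$ with high probability. Finally, we consider nonnegative, convex, lower semi-continuous regularizers which vanish on constants and do not increase under truncation. For these, the models agree for all data and parameters if and only if the coarea formula holds.

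## 1 Introduction

We consider the restoration of an image $u_0$ from an observation $f=u_0\eta$, where $\eta$ is multiplicative noise of mean 1. The standard example is Gamma distributed speckle in radar imaging.

Aubert and Aujol [1] combined the Gamma likelihood with the total variation (TV) of Rudin, Osher and Fatemi (ROF) [10]. Shi and Osher [11] obtained a convex problem, the SO-model, by penalizing the TV of the logarithm of the image. Steidl and Teuber [12, Theorem 2.4] showed that its minimizer $\hat w$ and the minimizer $\hat u$ of the I-divergence model satisfy $\hat u=e^{\hat w}$. Their theorem is a case of a result of Grasmair [7], which also covers anisotropic total variations. It justifies the use of the I-divergence model for Gamma noise.

On a pixel grid, the identity is proved in [12, Proposition 3.2] for signals and for the anisotropic TV. It does not cover the isotropic discretization used for the images in that paper. Kirisits, Scherzer and Setterqvist [8], building on Kruglyak and Setterqvist [9], showed that a related invariance of the ROF model is tied to submodularity and is lost for this discretization. For the ROF model, the discretization error was bounded by Wang and Lucier [13] under smoothness assumptions on the data. The isotropic discretization is known to blur oblique edges [5], and Caillaud and Chambolle [2] found an energy error of order $h^{2/3}$ for a straight diagonal edge and mesh size $h$. We are not aware of an estimate for the distance between the two discrete models for multiplicative noise.

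In this paper, we extend the equivalence theorem in two directions. Our main result is a sharp quantitative version for the isotropic discretization. For all positive data on an $N\times N$ grid with $\log(f_{\max}/f_{\min})\le\delta$, we prove

$$\frac1N\,\|\hat w-\log\hat u\|_2\le C e^{2\delta}\min\{\delta\lambda,\ \delta^{7/3}\lambda^{-1/3}\}. \tag{1}$$

For every $\delta\le1$ and $\lambda>0$, there are a grid and data for which this order is attained. In the continuum scaling $\lambda=\lambda_0/h$, the bound is $O(h^{1/3})$ without any regularity of the data. At fixed $\lambda/\delta$ it is quadratic in $\delta$, whereas the discretization error of the ROF model scales linearly. Accordingly, our proof does not pass through the continuous problem. It rests on an a priori estimate which quantifies the blurring of oblique edges for arbitrary data.

Secondly, we prove a converse of the equivalence theorem. For convex regularizers compatible with truncation, exact equivalence forces the coarea formula. The algorithmic part of [12] is not addressed here.

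The paper is structured as follows. Section 2 recalls the models and characterizes their exact equivalence. Section 3 introduces the discrete setting and reduces (1) to a cubic expression in the discrete gradient, which is estimated in Section 4. In Section 5, we prove (1), its sharpness and a version for Gamma noise. Section 6 contains conclusions.

## 2 Variational methods for removing multiplicative noise

### 2.1 Review of models

Let $\Omega$ be a finite measure space. We call $R:L_2(\Omega)\to[0,+\infty]$ *admissible* if it is convex and lower semi-continuous (l.s.c.), vanishes on constants, and satisfies
$$R(\min\{\max\{u,a\},b\})\le R(u)\qquad\text{for all real } a\le b.$$
Examples are the continuous TV and the discrete TV and nonlocal means regularizers of [12]. Letting $s\downarrow0$ in $R((1-s)u+s(a/s))\le(1-s)R(u)$, we see that $R(u+a)=R(u)$ for all $a\in\mathbb R$.

*Data* are functions $f\in L_\infty(\Omega)$ with essential bounds $0<f_{\min}\le f_{\max}$. Let $\lambda>0$.

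**SO-model.** The restored image is $e^{\hat w}$, where
$$\hat w:=\operatorname*{argmin}_{w\in L_2}\Big\{\int_\Omega fe^{-w}+w\,dx+\lambda R(w)\Big\}. \tag{2}$$

**I-divergence model.** The restored image is
$$\hat u:=\operatorname*{argmin}_{u\in L_2,\,u>0}\Big\{\int_\Omega u-f\log u\,dx+\lambda R(u)\Big\}. \tag{3}$$

By truncation, both problems can be restricted to $f_{\min}\le e^w,u\le f_{\max}$. Weak compactness and strict convexity then give unique minimizers, which obey these bounds. Among bounded $w$, and among $u$ with bounded logarithm, they are characterized by
$$fe^{-\hat w}-1\in\lambda\,\partial R(\hat w),\qquad f/\hat u-1\in\lambda\,\partial R(\hat u). \tag{4}$$
Indeed, sufficiency follows from convexity. For necessity, differentiate the data term along segments towards bounded competitors, and extend the resulting subgradient inequality to $L_2$ by truncation.

### 2.2 Exact equivalence of the models

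We say that $R$ satisfies the *coarea formula*, see [4], if
$$R(u)=\int_{\mathbb R}R(1_{\{u>s\}})\,ds\qquad\text{for all }u\in L_\infty(\Omega). \tag{5}$$

The sufficiency part of the next theorem is the known level set argument, cf. [3, 7], and contains [12, Theorem 2.4]. Our contribution is necessity. The closest earlier result is the finite-dimensional characterization in [8, 9], which assumes invariance for all convex integrands at once. Here a single pair of data terms suffices, and $R$ is not assumed to be homogeneous.

**Theorem 2.1.** *Let $R$ be admissible. Then $\hat u=e^{\hat w}$ for all data $f$ and all $\lambda>0$ if and only if $R$ satisfies (5).*

**Proof.** For $\xi\in L_\infty$, let $C_\xi$ be the set of bounded minimizers of $R-\langle\xi,\cdot\rangle$. If it is nonempty, then $\langle\xi,1\rangle=0$, and hence $\langle\xi,u\rangle=\int\langle\xi,1_{\{u>s\}}\rangle\,ds$ for bounded $u$. The set $C_\xi$ is stable under addition of constants and under bounded pointwise limits.

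1\. Assume (5) and put $\xi:=(fe^{-\hat w}-1)/\lambda$, so that $\hat w\in C_\xi$. By (5), $R$ is positively homogeneous on $L_\infty$, so the minimum of $R-\langle\xi,\cdot\rangle$ is zero. Thus a bounded function belongs to $C_\xi$ if and only if the indicators of almost all its level sets do. This gives $e^{\hat w}\in C_\xi$, and $e^{\hat w}=\hat u$ by (4).

2\. Assume that the models always agree. Given $\xi,w\in L_\infty$, choose $\lambda$ with $\lambda\|\xi\|_\infty\le1/2$ and set $f:=e^w(1+\lambda\xi)$. By (4), $w\in C_\xi$ if and only if $e^w\in C_\xi$. Hence $C_\xi$ is stable under exponentials, and under logarithms of its elements with positive essential infimum. Combining these operations with additions of constants, we obtain stability under positive multiples.

For $u\in C_\xi$ and $k\to\infty$, we have the bounded pointwise limits
$$\frac1k\log\big(1+e^{k(u-s)}\big)\to(u-s)_+,\qquad\frac{\log(1+k(u-s)_+)}{\log k}\to1_{\{u>s\}}.$$
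So $C_\xi$ contains all $1_{\{u>s\}}$, in particular $0$, and $R=\langle\xi,\cdot\rangle$ on $C_\xi$. Therefore every $u\in C_\xi$ satisfies the identity in (5), and $R(au)=aR(u)$ for $a>0$.

3\. Let $u\in L_\infty$ with $R(u)<\infty$, and let $u_k$ minimize $\frac k2\|\cdot-u\|_2^2+R$. By truncation, $u_k$ is bounded, so $u_k\in C_{k(u-u_k)}$. Moreover, $R(u_k)\le R(u)$ and $u_k\to u$ in $L_2$. Along a subsequence, $1_{\{u_k>s\}}\to1_{\{u>s\}}$ in $L_2$ for almost all $s$. Step 2, lower semi-continuity and Fatou's lemma yield
$$\int_{\mathbb R} R(1_{\{u>s\}})\,ds\le R(u),\qquad R(au)\le aR(u)\quad(a>0).$$
Both inequalities are trivial if $R(u)=\infty$. By the second one, $R$ is positively homogeneous on $L_\infty$. If $a<u<b$, then Jensen's inequality applied to $u-a=\int_a^b1_{\{u>s\}}\,ds$ gives the reverse of the first one. □

## 3 Discrete denoising model

From now on, $\Omega=G:=\{1,\dots,N\}^2$ with the counting measure, where $N\ge2$ and $n:=N^2$. Sums run over $G$ unless stated otherwise. The letters $c,C$ denote positive absolute constants, and $\operatorname{osc}w:=\max w-\min w$.

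Let $D=(D_1,D_2)$ with $D_ku(i):=u(i+e_k)-u(i)$. We treat two boundary conditions. In the *Neumann case*, which is that of [12], we set $D_ku(i):=0$ if $i_k=N$. In the *periodic case*, indices are taken modulo $N$. The regularizer is
$$J(u):=\sum|Du(i)|,$$
where $|\cdot|$ is the Euclidean norm.

**Example (Three pixels).** Let $u$ take the values $0,1,2$ at $i,\ i+e_1,\ i+e_2$. Pixel $i$ contributes $\sqrt5$ to the left side of (5) and $\sqrt2+1$ to the right side. By the triangle inequality, no pixel contributes more to the left than to the right. Hence (5) fails, and by Theorem 2.1 the discrete models are not equivalent.

We call $p:G\to\mathbb R^2$ a *dual field* of $u$ if $|p|\le1$ and $Du=|Du|\,p$. In the Neumann case we also require $p_k(i)=0$ for $i_k=N$, which does not affect $D^*p$. Then $\partial J(u)$ consists of the vectors $D^*p$ with $p$ a dual field of $u$. With $v:=e^{\hat w}$, condition (4) becomes
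$$f/\hat u-1=\lambda D^*p,\qquad f/v-1=\lambda D^*q \tag{6}$$
for dual fields $p$ of $\hat u$ and $q$ of $\hat w$. We want to estimate
$$d:=\hat w-\log\hat u,\qquad\Delta(f,\lambda):=n^{-1/2}\|d\|_2 .$$

For an image $w$ with $Dw(i)=(a,b)$, define
$$\theta_w(i):=\frac{|ab(a-b)|}{a^2+b^2}, \tag{7}$$
with $\theta_w(i):=0$ if $Dw(i)=0$. This quantity vanishes for gradients along the axes and along one diagonal. It is large at sharp edges in the other directions.

**Lemma 3.1.** *Let $f>0$, $\lambda>0$ and $\log(f_{\max}/f_{\min})\le\delta$. Then*

i) $\displaystyle\sum fd^2\le\frac{\lambda v_{\max}^2}{8v_{\min}}\sum|D\hat w|\,\theta_{\hat w}^2$,

ii) $\Delta(f,\lambda)\le8e^{2\delta}\delta\lambda$.

**Proof.** Let $z:=(\hat u-v)/\sqrt{\hat uv}$, so that $|z|=2|\sinh(d/2)|\ge|d|$. Subtracting the equations (6) and testing with $\hat u-v$ gives
$$\sum fz^2=\lambda\langle q-p,\ D\hat u-Dv\rangle. \tag{8}$$
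If $D\hat w(i)=(a,b)$, then $Dv(i)=(r_1a,r_2b)$ with $r_1=v(i)\int_0^1e^{sa}ds$ and $r_2=v(i)\int_0^1e^{sb}ds$. These numbers lie in $[v_{\min},v_{\max}]$, and $|r_1-r_2|\le v_{\max}|a-b|/2$.

i) Since $\langle q-p,D\hat u\rangle\le0$, the right side of (8) is at most $\lambda\sum(|Dv|-q\cdot Dv)$. Only pixels with $\rho:=|D\hat w(i)|>0$ contribute. There, the component of $Dv$ along $q$ is at least $v_{\min}\rho$. The orthogonal component has modulus $|r_1-r_2||ab|/\rho\le v_{\max}\rho\,\theta_{\hat w}/2$. Now use $\sqrt{x^2+y^2}-x\le y^2/(2x)$ for $x>0$.

ii) Let $\tilde q:=Dv/|Dv|$ where $Dv\ne0$, and $\tilde q:=q$ elsewhere. This is a dual field of $v$, so $\langle\tilde q-p,D\hat u-Dv\rangle\le0$. Comparing $Dv$ with $v_{\min}D\hat w$, we get $|\tilde q-q|\le2(e^\delta-1)$. Thus (8) implies
$$f_{\min}\|z\|_2^2\le\lambda\langle D^*(q-\tilde q),\hat u-v\rangle\le8\lambda(e^\delta-1)f_{\max}\sqrt n\,\|z\|_2 .\qquad\square$$

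**Remark 3.2.** *(A heuristic argument)* Spread an oblique edge of small height $\delta$ over $\varepsilon$ pixels. Per unit length, this costs about $\delta^2\varepsilon$ in the data term and leaves an excess of about $\lambda\delta/\varepsilon^2$ in the regularizer. Balancing gives $\varepsilon\approx(\lambda/\delta)^{1/3}$ and $\theta_{\hat w}\approx\delta/\varepsilon$. The next section proves that the mean square of $\theta_{\hat w}$, weighted by $|D\hat w|$, is never of larger order.

## 4 Blurring of oblique edges

In this section, $w$ is any nonconstant image and $q$ is a dual field of $w$. We write
$$\rho:=|Dw|,\qquad J:=J(w),\qquad\theta:=\theta_w,\qquad\mu:=\|D^*q\|_\infty .$$
Since $J=\langle D^*q,w\rangle$, we have $\mu>0$.

In the Neumann case, we extend $q$ by zero to $\mathbb Z^2$, denote by $\partial G$ the set of pixels with a coordinate in $\{1,N\}$, and put $G':=\{1,\dots,N-1\}^2$. In the periodic case, we extend $q$ periodically and put $\partial G:=\emptyset$, $G':=G$.

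### 4.1 Two auxiliary estimates

The first lemma says that $q$ varies slowly near the edges of $w$.

**Lemma 4.1.** i) *We have $\sum_{\partial G}\rho\le12\mu J$.*

ii) *For $\ell\in\mathbb N$ and $s\in\mathbb Z^2$ with $|s|_\infty\le\ell$,*
$$\sum\rho(i)\,|q(i+s)-q(i)|^2\le C\mu\ell(1+\mu\ell)J .$$

**Proof.** i) Only the Neumann case needs a proof. Let $\bar w$ be the mean of $w$. Joining pixels along a row and a column gives $\|w-\bar w\|_1\le2NJ$. Hence $J=\langle D^*q,w-\bar w\rangle\le2\mu NJ$, that is, $1/N\le2\mu$.

Let $J_k:=\sum_{i_1=k}\rho(i)$, and choose $k$ with $J_k\le J/N\le2\mu J$. We duplicate line $k$ and delete the first, resp. last, line:
$$w'(i):=\begin{cases}w(i+e_1),&i_1<k,\\ w(i),&i_1\ge k,\end{cases}\qquad w''(i):=\begin{cases}w(i),&i_1\le k,\\ w(i-e_1),&i_1>k.\end{cases}$$
Then $J(w')\le J-J_1+J_k$ and $J(w'')\le J-J_N+J_k$. Both images have $\ell_1$-distance at most $J$ from $w$. Since $D^*q\in\partial J(w)$, it follows that $J(w'),J(w'')\ge J-\mu J$. Thus $J_1,J_N\le3\mu J$. The other two sides are treated in the same way.

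ii) In the Neumann case, extend $w$ to $\tilde w$ on $\mathbb Z^2$ by the value at the nearest pixel of $G$. Its forward gradient $\nabla\tilde w$ equals $Dw$ on $G$ and vanishes where both coordinates lie outside $[1,N]$. By i), the sum of $|\nabla\tilde w|$ over all points outside $G$ within sup-distance $\ell$ of $G$ is at most $2\ell\sum_{\partial G}\rho\le C\mu\ell J$. In the periodic case, use the periodic extension; then no such terms occur.

Let $w_s:=\tilde w(\cdot-s)|_G$. Telescoping along a path of at most $2\ell$ steps gives $\|w-w_s\|_1\le C\ell(1+\mu\ell)J$. A shift of the summation index gives
$$\Big|\langle q,Dw_s\rangle-\sum q(i+s)\cdot Dw(i)\Big|\le C\mu\ell J .$$
Consequently,
$$\sum\rho(i)\big(1-q(i)\cdot q(i+s)\big)\le\langle D^*q,w-w_s\rangle+C\mu\ell J\le C\mu\ell(1+\mu\ell)J .$$
Finally, $|y-z|^2\le2(1-y\cdot z)$ for $|y|,|z|\le1$. □

The diagonal from $i+e_1$ to $i+e_2$ splits a grid cell into two triangles, and $J$ evaluates the gradient only on the first one. We construct a nonnegative function on triangles which is a sum of three edge terms. Each interior edge belongs to one triangle of each kind, so smallness on the first kind will carry over to the second. The function is a Jensen gap of the type familiar from entropy inequalities for monotone difference schemes [6].

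For $z\in\mathbb R^2$, let $Tz:=(z_1,-z_2,z_2-z_1)$. Its components add up to zero and are bounded by $\sqrt2|z|$ in modulus. For $\alpha\in\mathbb R^3$, set
$$\kappa(\alpha):=\alpha_1\alpha_2\alpha_3,\qquad\beta_j(\alpha):=\prod_{k\ne j}\alpha_k .$$
Then $\theta=\rho\,|\kappa(Tq)|$, and $|\beta_j(Ty)-\beta_j(Tz)|\le4|y-z|$ for $|y|,|z|\le1$.

Fix $t>0$. Let $H$ be the even convex function with $H(0)=0$ and
$$H'(y)=\operatorname{sgn}(y)\min\{(|y|-t)_+,\ t\}.$$
Its Bregman distance $B(y,y_0):=H(y)-H(y_0)-H'(y_0)(y-y_0)$ satisfies
$$B(y,y_0)\ge\tfrac12\big(H'(y)-H'(y_0)\big)^2,\qquad|y_0|\,B(y,y_0)\le4t(y-y_0)^2. \tag{9}$$
The first inequality holds for every convex function with 1-Lipschitz derivative. The second one follows from $|y_0||H'(y)-H'(y_0)|\le4t|y-y_0|$. This is clear if $|y_0|\le4t$ or $|y-y_0|\ge|y_0|/2$, and in the remaining case $H'(y)=H'(y_0)$.

Define
$$F_j(\alpha,s):=-|\alpha_j|\operatorname{sgn}(\beta_j(\alpha))\,H(\beta_j(\alpha)s),\qquad\Gamma(\alpha,x):=\sum_{j=1}^3F_j(\alpha,x_j).$$
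The map $b\mapsto\operatorname{sgn}(b)H(bs)$ vanishes at $0$ and has Lipschitz constant $t|s|$. Hence, for $\alpha,\alpha'\in[-\sqrt2,\sqrt2]^3$,
$$|F_j(\alpha,s)|\le Ct|s|,\qquad|F_j(\alpha,s)-F_j(\alpha',s)|\le Ct|s|\,|\alpha-\alpha'|. \tag{10}$$

**Lemma 4.2.** *Let $\alpha=TP$ with $|P|\le1$. Let $x_1+x_2+x_3=0$ and $y_j:=\beta_j(\alpha)x_j$.*

i) *We have $\Gamma(\alpha,x)\ge c\,|\kappa(\alpha)|\max_{j,k}|H'(y_j)-H'(y_k)|^2$.*

ii) *If $x=r\,Tz$ with $r>0$ and $z\in\mathbb R^2$, then $\Gamma(\alpha,x)\le Ctr|z-P|^2$.*

**Proof.** If $\kappa=\kappa(\alpha)$ is zero, then $\Gamma=0$. Otherwise exactly two components of $\alpha$ have the same sign. After relabeling, these are $\alpha_1$ and $\alpha_2$, and $|\alpha_3|=|\alpha_1|+|\alpha_2|$. Then
$$\Gamma=|\alpha_1|H(y_1)+|\alpha_2|H(y_2)-|\alpha_3|H(y_3).$$
Since $\sum_j\alpha_j=0$ and $\sum_j\alpha_jy_j=\kappa\sum_jx_j=0$, we may subtract any affine function from $H$. Thus, for every $y_0$,
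$$\Gamma=|\alpha_1|B(y_1,y_0)+|\alpha_2|B(y_2,y_0)-|\alpha_3|B(y_3,y_0).$$

For i), take $y_0=y_3$ and use (9) and $|\alpha_j|\ge|\kappa|/2$.

For ii), take $y_0=r\kappa$ and drop the last term. We have $y_j-y_0=r\beta_j\,(T(z-P))_j$, so (9) gives $|\alpha_j|B(y_j,y_0)\le8tr|\beta_j||z-P|^2$, where $|\beta_j|\le2$. □

### 4.2 A weak type estimate

**Theorem 4.3.** *Let $\operatorname{osc}w\le\delta$. Then, for all $t>0$,*
$$\sum_{\{\theta>t\}}\rho\le C\mu\,\frac{\delta^3}{t^3}\,J .$$
*Consequently, $\sum\rho\,\theta^2\le C\delta^2\mu^{2/3}J$.*

**Proof.** By scaling we may assume $\delta=1$. Then $\rho\le\sqrt2$, the components of $x:=TDw=\rho\,Tq$ have modulus at most 1, and $\theta\le1/2$. Let $m(t):=\sum_{\{\theta>t\}}\rho$. In Steps 1–4, we fix $t$ with $\mu^{1/3}<t\le1$ and put $S:=\mu J/t^3$. The idea is to bound $m(3t)$ by a sublinear function of $m(t/4)$.

1\. *Averaging the dual field.* Let $\ell:=\lceil16/t\rceil$, so that $\mu\ell\le17$, and set
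$$P(i):=\ell^{-2}\sum_{s\in\{0,\dots,\ell-1\}^2}q(i+s),\qquad\zeta:=|P-q|,\qquad\omega(i):=\max_{k,\pm}|P(i\pm e_k)-P(i)|.$$
Each $P(i\pm e_k)-P(i)$ is $\ell^{-1}$ times a difference of two averages of vectors $q(i+s)$ with $|s|_\infty\le\ell$. Jensen's inequality and Lemma 4.1 give
$$\omega\le t/8,\qquad\sum\rho\zeta^2\le Ct^2S,\qquad\sum\rho\omega^2\le Ct^4S,\qquad\sum_{\partial G}\rho\le Ct^3S. \tag{11}$$

Write $\alpha(i):=TP(i)$, $\kappa(i):=\kappa(\alpha(i))$, $\beta_j(i):=\beta_j(\alpha(i))$ and $y_j(i):=\beta_j(i)x_j(i)$. Then $\big||y_j|-\theta\big|\le6\rho\zeta$. Moreover, $\beta_j$ changes by at most $t/2$ between adjacent pixels. Define
$$\mathcal A:=\{i\in G:\max_j|y_j(i)|>t/2\},\qquad\mathcal B:=\{i\in G:\rho(i)\zeta(i)>t/24\}.$$
By (11) and Chebyshev's inequality, $\mathcal B$ has at most $CS$ elements. Outside $\mathcal B$ we have $\big||y_j|-\theta\big|\le t/4$. Therefore
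$$M:=\sum_{\mathcal A}\rho\le m(t/4)+CS. \tag{12}$$
If $i\notin\mathcal A$ and $i'$ is equal or adjacent to $i$, then $|\beta_j(i')x_j(i)|\le t$, so $H$ and $H'$ vanish at this number.

We abbreviate
$$U:=S^{1/2}(S+M)^{1/2},\qquad V:=S^{1/4}(S+M)^{3/4}.$$
Then $S\le U\le V$, and $\sum_{\mathcal A}\rho\omega\le Ct^2U$ by (11) and the Cauchy–Schwarz inequality.

2\. *Passing to the second kind of triangles.* For $i\in G'$, let $i^1:=i+e_2$, $i^2:=i+e_1$, $i^3:=i$ and $x'_j(i):=x_j(i^j)$. Thus
$$x'(i)=\big(D_1w(i+e_2),\ -D_2w(i+e_1),\ D_2w(i)-D_1w(i)\big),$$
and these components add up to zero.

In $\sum_{G'}\Gamma(\alpha,x')$, replace each term $F_j(\alpha(i),x_j(i^j))$ by $F_j(\alpha(i^j),x_j(i^j))$. Both terms vanish unless $i^j\in\mathcal A$. By (10), the sum changes by at most $Ct\sum_{\mathcal A}\rho\omega$. The new sum differs from $\sum_G\Gamma(\alpha,x)$ only by terms at pixels of $\partial G$, whose total is at most $Ct\sum_{\partial G}\rho$. With Lemma 4.2 ii) and (11), we obtain
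$$\sum_G\Gamma(\alpha,x)\le Ct^3S,\qquad\sum_{G'}\Gamma(\alpha,x')\le Ct^3U. \tag{13}$$

3\. *Oscillations on triangles.* Let $y_j'(i):=\beta_j(i)x'_j(i)$ and
$$o:=\max_{j,k}|H'(y_j)-H'(y_k)|,\qquad o':=\max_{j,k}|H'(y'_j)-H'(y'_k)|.$$
We claim that
$$\sum_Go+\sum_{G'}o'\le CtV. \tag{14}$$

For each $i$ with $o'(i)\ne0$, choose $j$ with $|y'_j(i)|>t$. Then $i^j\in\mathcal A$, and every pixel arises as $i^j$ for at most three $i$. Since $o'\le2t$, those $i$ with $i^j\in\mathcal B$ contribute at most $CtS$. For the remaining $i$, we use $|q(i^j)-P(i)|\le(\zeta+\omega)(i^j)$ to get
$$t<\rho(i^j)|\kappa(i)|+2\sqrt2\,\big(\rho\zeta+\rho\omega\big)(i^j)\le\rho(i^j)|\kappa(i)|+\frac t8+\frac t2 .$$
Hence $1/|\kappa(i)|\le3\rho(i^j)/t$, and the sum of $1/|\kappa(i)|$ over these $i$ is at most $9M/t$. By the Cauchy–Schwarz inequality, Lemma 4.2 i) and (13), they contribute at most
$$\Big(\sum_{G'}|\kappa|\,o'^2\Big)^{1/2}\Big(\frac{9M}t\Big)^{1/2}\le Ct(UM)^{1/2}\le CtV.$$
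The same argument with $i$ in place of $i^j$ bounds $\sum_Go$. This proves (14).

4\. *Summation by parts.* Let $g_j:=H'(y_j)$. For $i\in G'$, follow the chain
$$y_1(i),\qquad y_3(i)=y_3'(i),\qquad y_2'(i),\qquad y_2(i+e_1),\qquad y_1(i+e_1).$$
It gives
$$|D_1g_1(i)|\le o(i)+o'(i)+C\,(1_{\mathcal A}\rho\omega)(i+e_1)+o(i+e_1).$$
The analogous bound holds with the indices 1 and 2 exchanged. Thus $\sum_{G'}|D_kg_k|\le CtV$ for $k=1,2$.

Set $z_k:=H'(|\beta_k|D_kw)$, so that $z_1=\operatorname{sgn}(\beta_1)g_1$ and $z_2=-\operatorname{sgn}(\beta_2)g_2$. If $g_k(i)\ne0$, then $|\beta_k(i)|>t$, and $\beta_k$ has the same sign at all adjacent pixels. Hence $|D_kz_k|=|D_kg_k|$.

We now sum by parts along the lines in direction $e_k$. In the Neumann case, $z_k$ vanishes at the last pixel of each line, and we subtract from $w$ its value at the first pixel. Thus there are no boundary terms. Since $\operatorname{osc}w\le1$, we get
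$$\sum_{G'}z_kD_kw\le\sum_{G'}|D_kz_k|\le CtV .$$
All terms on the left are nonnegative. If $\theta(i)>3t$ and $i\notin\mathcal B$, then $|y_k(i)|\ge2t$, and the term at $i$ equals $t|D_kw(i)|$. The pixels in $\mathcal B\cup\partial G$ contribute at most $CS$ to $m(3t)$. With (12), we conclude that
$$m(3t)\le CV\le CS^{1/4}\big(S+m(t/4)\big)^{3/4}. \tag{15}$$

5\. *Conclusion.* The number $\Phi:=\sup_{t>0}t^3m(t)$ is finite. By (15),
$$(3t)^3m(3t)\le C(\mu J)^{1/4}(\mu J+\Phi)^{3/4}\qquad\text{for }\mu^{1/3}<t\le1.$$
This also holds for $t\le\mu^{1/3}$, because $m\le J$, and for $t>1$, where $m(3t)=0$. Taking the supremum gives $\Phi\le C\mu J$, which is the first assertion. Finally,
$$\sum\rho\,\theta^2=\int_0^\infty2t\,m(t)\,dt\le\mu^{2/3}J+C\mu J\int_{\mu^{1/3}}^\infty t^{-2}\,dt\le C\mu^{2/3}J.\qquad\square$$

## 5 Distance between the discrete minimizers

### 5.1 The sharp bound

We first record an estimate which does not involve $f_{\min}$.

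**Proposition 5.1.** *For all $f>0$ and $\lambda>0$, with $v=e^{\hat w}$,*
$$\frac1n\sum fd^2\le C\,\frac{v_{\max}^2}{v_{\min}}\,(\operatorname{osc}\hat w)^3\,\|f/v-1\|_\infty^{5/3}\,\lambda^{-2/3}. \tag{16}$$

**Proof.** If $\hat w$ is constant, then $d=0$ by Lemma 3.1 i). Otherwise, apply Theorem 4.3 to $\hat w$. By (6), we have $\mu=\|f/v-1\|_\infty/\lambda$. Moreover, $J(\hat w)=\langle D^*q,\hat w-\min\hat w\rangle\le\mu n\operatorname{osc}\hat w$. Insert these bounds into Lemma 3.1 i). □

We can now prove the main result. For the lower bound we use images which are constant along diagonals, as Caillaud and Chambolle [2] did for the ROF energy.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that the following holds for both boundary conditions.*

i) *For all $N\ge2$, $\lambda>0$ and $f>0$ with $\log(f_{\max}/f_{\min})\le\delta$,*
$$\Delta(f,\lambda)\le Ce^{2\delta}\min\{\delta\lambda,\ \delta^{7/3}\lambda^{-1/3}\}.$$

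ii) *For all $0<\delta\le1$ and $\lambda>0$, there are arbitrarily large $N$ and data $f>0$ with $\log(f_{\max}/f_{\min})\le\delta$ such that*
$$\Delta(f,\lambda)\ge c\min\{\delta\lambda,\ \delta^{7/3}\lambda^{-1/3}\}.$$

**Proof.** i) The first bound is Lemma 3.1 ii). The second one follows from (16), since $f_{\min}\le v\le f_{\max}$, $\operatorname{osc}\hat w\le\delta$ and $\|f/v-1\|_\infty\le\delta e^\delta$.

ii) We construct an exact minimizer of the I-divergence model and show that the SO-model cannot reproduce its edge profile. Steps 1–4 concern the periodic case. Let $K\ge8$ be an integer, $\varepsilon:=K^{1/3}$, and let $N$ be a multiple of $8K$. All images will be $8K$-periodic functions of $k=i_1-i_2$.

1\. *The dual field.* Let
$$\psi(x):=\frac\gamma\varepsilon\,\Psi\Big(\frac x\varepsilon\Big),\qquad\Psi(y):=y(1+y^2)^{-1/4},\qquad\gamma:=\frac\pi4(1+\varepsilon^{-4})^{1/4}\le1.$$
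Then $\psi$ is odd and increasing, with $\psi(K)=\pi/4$. Since $\Psi'$, $\Psi''$ and $\Psi\Psi'$ are bounded, we have $|\psi''|+|\psi\psi'|+\psi'^2\le C/K$. Put
$$(p_k^+,p_k^-):=\big(\sin(\tfrac\pi4-\psi(k)),\ \cos(\tfrac\pi4-\psi(k))\big),\qquad|k|\le K.$$
Interpolate linearly to $(0,0)$ at $k=\pm2K$, and extend by $p^\pm_{k+4K}=-p_k^\pm$. The field $p:=(p_k^+,-p_k^-)$ satisfies $|p|\le1$ and
$$D^*p=\sigma_{k-1}-\sigma_k,\qquad\sigma_k:=p_k^++p_{k+1}^- .$$

For $-K\le k<K$,
$$\sqrt2\,\sigma_k=\cos\psi(k)+\cos\psi(k+1)+\sin\psi(k+1)-\sin\psi(k).$$
As a function of real $k$, this has derivative $O(1/K)$, because $(\cos\psi)'$ and $(\sin\psi)''$ are $O(1/K)$. At the junctions $k=\pm K$, we use
$$p^+_{K-1}=p^-_{1-K}=\sin\big(\psi(K)-\psi(K-1)\big)=O(1/K).$$
On the linear pieces, the increments of $p^\pm$ are at most $1/K$. Altogether, $\|D^*p\|_\infty\le C_0/K$ with an absolute constant $C_0$. We fix
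$$K:=\max\{8,\lceil8C_0\lambda/\delta\rceil\}.$$

2\. *The image and the data.* Define $a_k>0$ for $-K\le k<K$ by
$$a_k=a_{k-1}\,p_k^+/p_k^-\quad(|k|<K),\qquad\sum_{k=-K}^{K-1}a_k=\delta/4 .$$
Put $a_k:=0$ for the other $k\in[-2K,2K)$, and $a_{k+4K}:=-a_k$. Let $u_{-K}:=1$ and $u_{k+1}:=u_k+a_k$. Then $1\le u\le1+\delta/4$, $Du=(a_k,-a_{k-1})$, and $p$ is a dual field of $u$.

Set $f:=u(1+\lambda D^*p)$. Since $\lambda\|D^*p\|_\infty\le\delta/8$, we have $\log(f_{\max}/f_{\min})\le\delta$. By (6), $\hat u=u$.

Let $I:=\{k\in\mathbb Z:|k|\le\varepsilon\}$. On $I$ we have $|\psi|\le1/\varepsilon\le1/2$, hence $p_k^\pm\ge1/4$ and $|\log(a_k/a_{k-1})|\le C/\varepsilon$. For $\varepsilon\le k<K$, we have $\log(a_k/a_{k-1})\le-2\psi(k)\le-c/\varepsilon$. With the symmetry $a_{-1-k}=a_k$ and the normalization, this gives
$$a_k\ge c\,\frac\delta\varepsilon\quad(k\in I),\qquad a_k\le C\,\frac\delta\varepsilon\,e^{-c|k|/\varepsilon}\quad(|k|\le2K). \tag{17}$$

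3\. *Comparison of the dual fields.* By uniqueness, $\hat w$ has the translation symmetries of $f$. After averaging over these translations, so does the field $q=(q_k^+,-q_k^-)$ in (6). In Steps 3 and 4, norms and scalar products are taken over one period in $k$.

Let $g:=\log u-\nu(u-1)$, where $\nu\in[1/2,1]$ is chosen such that $g$ also vanishes at $u=1+\delta/4$. Then $|g|\le(u-1)(1+\delta/4-u)$, and (17) yields $\|g\|_2\le C\delta^2\sqrt\varepsilon$. We test the difference of the equations (6) with $\hat w-\nu(u-1)=d+g$:
$$\lambda\langle q-p,D\hat w\rangle+\lambda\nu\langle p-q,Du\rangle=\big\langle(f/u)(e^{-d}-1),\ d+g\big\rangle .$$
The first term is nonnegative, and the second one is at least $\frac\lambda4\sum_k|Du||p-q|^2$. Since $d(e^{-d}-1)\le0$ and $|d|\le1$, the right side is at most $C\|d\|_2\|g\|_2$. Define
$$X:=\sum_{k\in I}|p_k-q_k|,\qquad Y:=\frac{\|d\|_2}{\delta^2\sqrt\varepsilon}.$$
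By (17) and the Cauchy–Schwarz inequality,
$$(X/\delta)^2\le C\,\frac{\delta K}\lambda\,Y. \tag{18}$$

4\. *Comparison of the profiles.* We claim that
$$X/\delta+Y\ge c. \tag{19}$$
We may assume $X\le1/8$, so that $q_k^\pm\ge1/8$ on $I$. The increments $b_k:=\hat w_{k+1}-\hat w_k$ satisfy $b_kq_k^-=b_{k-1}q_k^+$. Comparing with the recursion for $a_k$, we get
$$b_k=\tau a_ke^{O(X)}\quad(k\in I),\qquad\tau:=b_0/a_0 .$$
Since $|\sum_Ib_k|\le\delta$ and $\sum_Ia_k\ge c\delta$, we have $|\tau|\le C$. Summation gives a constant $\tau'$ such that $|\hat w_k-\tau u_k-\tau'|\le C\delta X$ on $I$.

The set $I$ contains $r:=\lfloor\#I/3\rfloor\ge c\varepsilon$ disjoint triples $(k,k+r,k+2r)$. By (17), the values of $u$ on each triple are at least $c\delta$ apart. The logarithm is strongly concave on $[1,5/4]$, so $|\log u-\tau u-\tau'|\ge c\delta^2$ at one point of each triple. Hence
$$c\,\delta^2\sqrt\varepsilon\le\|d\|_2+C\delta X\sqrt\varepsilon,$$
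which is (19).

From (18) and (19), we get $Y\ge c\min\{1,\lambda/(\delta K)\}$. Now $\Delta(f,\lambda)=\|d\|_2/\sqrt{8K}=Y\delta^2/(\sqrt8\,K^{1/3})$, and $K$ is comparable to $\max\{1,\lambda/\delta\}$. This proves the periodic case.

5\. *The Neumann case.* Take the same data, which lie in $[7/8,2]$. On the corresponding ranges of $u$ and $w$, the two versions of $J$ differ by at most $CN$, and both data terms are strongly convex with an absolute modulus. Changing the boundary condition therefore moves $\hat u$ and $\hat w$ by at most $C\sqrt{\lambda N}$ in $\ell_2(G)$. It changes $\Delta$ by at most $C\sqrt{\lambda/N}$, which tends to zero as $N\to\infty$. □

### 5.2 Data with Gamma noise

For Gamma noise, $f_{\max}/f_{\min}$ grows like a power of $N$, so the factor $e^{2\delta}$ in Theorem 5.2 is large. We show that it can be replaced by a power of $\log N$.

**Theorem 5.3.** *Let $L>0$ and $b\ge1$. Let $f=u_0\eta$, where $1\le u_0\le b$ is deterministic and the $\eta(i)$ are independent Gamma variables with shape $L$ and mean 1. With probability at least $1-1/N$,*
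$$\Delta(f,\lambda)\le C_{L,b}\,(\log N)^4\,\lambda^{-1/3}\qquad\text{for all }\lambda>0,$$
*where $C_{L,b}$ depends only on $L$ and $b$.*

**Proof.** 1. Let $r:=\lceil C_1\log N\rceil$ with $C_1=C_1(L,b)\ge3$, and let $Q:=\{i:f(i)\ge1\}$. The Gamma law has an exponential upper tail, gives mass $O(s^L)$ to $(0,s)$, and gives positive mass to $[1,\infty)$. For large $C_1$, a union bound shows that the following holds with probability at least $1-1/N$:

- $f_{\max}\le r$ and $\log(f_{\max}/f_{\min})\le r$;
- every run of $r$ consecutive pixels of $G$ in direction $e_1$ meets $Q$.

We work on this event. If $N<r$, then $r$ is bounded in terms of $L$ and $b$, and Theorem 5.2 i) applies. So let $N\ge r$. Linking each pixel to $Q$ within a run, we obtain
$$\sum\varphi\le2r\sum_Q\varphi+2rJ(\varphi)\qquad\text{for all }\varphi\ge0. \tag{20}$$
Since $|d|\le r$, the assertion is trivial for $\lambda\le C_2r^3$. We assume $\lambda>C_2r^3$, with a large absolute constant $C_2$.

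2\. For any image $z$ with $\operatorname{osc}z\le A$, where $A\ge1$, we have pointwise
$$Dz\cdot De^z\ge\frac cA\,|Dz|\,|De^z|. \tag{21}$$
Indeed, let $x=Dz(i)$ and $y=(e^{x_1}-1,e^{x_2}-1)$, and choose $j$ with $|y_j|$ maximal. Then $x\cdot y\ge|x_j||y|/\sqrt2$. Further, $e^{|x_j|}-1\ge|y_j|\ge1-e^{-|x|/\sqrt2}$. This implies $|x_j|\ge c\min\{1,|x|\}$, and (21) follows from $|x|\le\sqrt2A$.

3\. We bound $v$ from below. Test the second equation in (6) with $\varphi:=v^{-r}$, and apply (21) to $z=-r\hat w$ with $A=r^2$. This gives
$$\sum_Q\varphi/v+c\lambda r^{-2}J(\varphi)\le\sum\varphi .$$
For large $C_2$, (20) now yields $\sum\varphi\le4r\sum_Q\varphi$. Pointwise, $\varphi\le\varphi/(8rv)+(8r)^r$. Hence
$$\sum\varphi\le\tfrac12\sum\varphi+4rn(8r)^r,$$
and $1/v\le\big(n(8r)^{r+1}\big)^{1/r}\le Cr$.

Thus $c/r\le v\le r$, $\|f/v-1\|_\infty\le Cr^2$ and $(\operatorname{osc}\hat w)^3\le Cr^{2/3}$. By (16),
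$$\sum_Qd^2\le Cnr^7\lambda^{-2/3}.$$

4\. Testing (6) with $\hat w-\max\hat w$ and with $\log\hat u-\max\log\hat u$ gives
$$\lambda J(\hat w)\le nr,\qquad\lambda\langle p,D\log\hat u\rangle\le nr.$$
By (21), the second inequality implies $\lambda J(\log\hat u)\le Cnr^2$. Therefore $J(d^2)\le2rJ(d)\le Cnr^3/\lambda$. Applying (20) to $d^2$, we obtain
$$\Delta(f,\lambda)^2\le Cr^8\lambda^{-2/3}+Cr^4\lambda^{-1}\le Cr^8\lambda^{-2/3}.\qquad\square$$

## 6 Conclusion

Among admissible regularizers, the SO-model and the I-divergence model are equivalent exactly when the coarea formula holds. For the isotropic discrete TV, where it fails, their worst-case distance has the order $\min\{\delta\lambda,\delta^{7/3}\lambda^{-1/3}\}$ for logarithmic contrast $\delta\le1$. Up to logarithms, the upper bound $\lambda^{-1/3}$ persists with high probability for Gamma noise on images of fixed dynamic range. We have not determined the optimal dependence on large $\delta$, and we do not claim that the bound for random data is optimal. Quantitative estimates for the nonlocal means regularizer also remain open.
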